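# A Direct Proof of Advanced Composition for Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor-preserving differential obliviousness (NPDO) is a notion of access pattern privacy that survives when one algorithm is run on the hidden output of another. Zhou, Zhao, Chan, and Shi (ITCS'24) proved an advanced composition theorem for NPDO, in which the privacy loss of $k$ algorithms grows roughly as $\sqrt{k}$. Their proof, like its later variants, first constructs a pair of close distributions on neighboring executions. It then invokes the advanced composition theorem for differential privacy.

We give a short proof that needs neither step. It consists of one inequality, obtained by integrating the NPDO definition over level sets, and an induction on $k$. The only outside result is Hoeffding's inequality for independent random variables. The same argument gives the optimal composition bound and does not require finite spaces. As a by-product, we obtain a short proof that NPDO and symmetric NPDO are equivalent.

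## 1 Introduction

An oblivious algorithm [GO96] hides its input from an adversary who watches its memory accesses. Differential obliviousness (DO), due to Chan, Chung, Maggs, and Shi [CCMS19], asks only that the adversary's view satisfy differential privacy (DP) [DMNS06]. This weaker requirement often permits faster algorithms. However, it says nothing about an algorithm's output, so it can fail when that output is passed to a second algorithm.

**Neighbor-preserving DO.** Zhou, Shi, Chan, and Maimon [ZSCM23] repaired this by constraining the view and the output together. Write $\mathsf{Exec}^{\mathsf M}(x)$ for the random (view, output) pair produced by running $\mathsf M$ on $x$.

**Definition 1.1** (NPDO [ZSCM23]). *Let $\mathsf M:\mathcal X_0\to\mathcal X_1$ have view space $\mathcal V_1$, and let $\sim_0,\sim_1$ be neighboring relations on $\mathcal X_0,\mathcal X_1$. We call $\mathsf M$ $(\epsilon,\delta)$-NPDO if, for all $x\sim_0x'$ and all $S\subseteq\mathcal V_1\times\mathcal X_1$,*

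$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta,$$

*where $\mathcal N(S)=\{(v,y') : y\sim_1y' \text{ for some } (v,y)\in S\}$.*

They showed that the parameters add under composition. Zhou, Zhao, Chan, and Shi then proved the following analogue of the advanced composition theorem for DP [DRV10].

**Theorem 1.2** (Advanced composition for NPDO [ZZCS24, Theorem 1.4]). *Let $\epsilon\ge0$, $\delta,\delta'\in[0,1]$, and $k\ge2$. If each $\mathsf M_i:\mathcal X_{i-1}\to\mathcal X_i$, $i\in[k]$, is $(\epsilon,\delta)$-NPDO and has finite view and output spaces, then $\mathsf M_k\circ\dots\circ\mathsf M_1$ is $(\epsilon',k\delta+\delta')$-NPDO for $\epsilon'=\epsilon\sqrt{2k\ln(1/\delta')}+2k\epsilon^2$.*

**Existing proofs.** Because of the operator $\mathcal N$, Definition 1.1 is not an ordinary divergence bound. The proof in [ZZCS24] deals with this in four stages.

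1. A Hall-type theorem from [ZSCM23] gives two fractional matchings between neighboring executions, one in each direction.
2. An iterative procedure adjusts the matchings along paths and cycles until they agree on every edge up to a factor $e^\epsilon$. This yields a *refinement pair*, that is, two close distributions on the edges.
3. The refinement pairs of the $k$ algorithms are chained into two adaptive experiments.
4. The advanced composition theorem for DP is applied to these experiments.

Chan and Xue [CX24] later obtained the refinement pair as a corollary of their theory of universally closest refinements, which rests on density decomposition. That route still needs stages 3 and 4. This suggests the following question.

> *Can advanced composition be derived straight from Definition 1.1, with no matching or refinement and no composition theorem for DP?*

### 1.1 Main Result: A Direct Proof of Advanced Composition

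We give such a derivation. It proves Theorem 1.2 in the following slightly stronger form.

**Theorem 1.3.** *Let $\epsilon\ge0$, $\delta\in[0,1]$, and $k\ge1$. Suppose each $\mathsf M_i:\mathcal X_{i-1}\to\mathcal X_i$, $i\in[k]$, is $(\epsilon,\delta)$-NPDO and has finite or countable view and output spaces. Then, for every $\delta'\in(0,1]$, the composition $\mathsf M_k\circ\dots\circ\mathsf M_1$ is $(\epsilon',k\delta+\delta')$-NPDO for*

$$\epsilon'=\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon^2/2.$$

*It is also $(k\epsilon,k\delta)$-NPDO, which covers the endpoint $\delta'=0$.*

The proof actually gives the optimal bound for arbitrary parameters $(\epsilon_i,\delta_i)$, and it works on arbitrary measurable spaces (Remarks 4.3 and 4.4). For finite spaces, the sharper parameters already follow from the reduction in [ZZCS24]. Our contribution is the proof.

**Technical highlight.** We prove a lower bound on

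$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\notin S]+e^t\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]$$

for *all real $t$ at once*, by induction on the number of algorithms. After conditioning on the first algorithm, this quantity becomes $\mathbb E_A[f]+\mathbb E_B[g]$, where $A$ and $B$ are its two execution distributions. Two observations complete the step.

1. *Use the induction hypothesis twice.* At $t-\epsilon$ and $t+\epsilon$, it gives two linear constraints on $(f(a),g(b))$ for neighboring executions $a\sim b$. Let $(r,s)$ be the point where the two boundary lines cross.
2. *Each function's deficit is paid for by the other's surplus.* Wherever $f$ falls below $r$ by $\tau$, the function $g$ exceeds $s$ by at least $e^\epsilon\tau$ at all neighbors. By NPDO, those neighbors carry at least $e^{-\epsilon}$ times as much probability, up to $\delta$. The two factors cancel. The same holds with $f$ and $g$ exchanged, so $\mathbb E_A[f]+\mathbb E_B[g]\ge(1-\delta)(r+s)$.

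The resulting recursion in $t$ is that of a random walk with independent steps $\pm\epsilon$, so no martingale argument is needed.

### 1.2 By-Product: Equivalence with Symmetric NPDO

In [ZZCS24], an algorithm is called *symmetric NPDO* if its neighboring executions admit close refinement pairs. The hardest step there is the equivalence of this notion with NPDO. Our proof of Theorem 1.3 does not use the equivalence. Since it has other uses, we show in Section 5 that it follows from the same inequality and one separating hyperplane.

### 1.3 Additional Related Work

The work closest to ours in method is Sato's [Sat16]. His witness-free approximate lifting is the inequality of Definition 1.1 for a general relation. He proves *basic* composition by passing from sets to functions and applying the result to conditional probabilities. Our induction has the same shape. The new ingredient is Lemma 3.1, which combines two constraints with the two directions of the definition.

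Barthe et al. [BFG+16, BEH+19] and Hsu [Hsu17] prove advanced composition for liftings that come with a suitable pair of witness distributions, again by reduction to DP. The paper [BEH+19] also constructs witnesses for one direction of Sato's inequality, using max-flow min-cut. Chan [Cha26] extends the refinement theory of [CX24] to closed relations on Polish spaces. Chan, Shi, Zhao, and Zhou [CSZZ26] apply refinement pairs to interactive mechanisms.

The random walk and the formula in Theorem 4.2 come from the optimal DP composition theorems of Kairouz, Oh, and Viswanath [KOV15] and Murtagh and Vadhan [MV16]. Those works simulate each mechanism by randomized response. We do not assume their results. Recursions that shift the target privacy parameter appear in the work of Dong, Durfee, and Rogers [DDR20]. Finishing with a tail bound on the privacy loss is standard; see [DRV10, Ste22].

## 2 Preliminaries

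Our notation is as follows.

- We write $[z]_+=\max(z,0)$ and $[k]=\{1,\dots,k\}$.
- For a distribution $A$, we write $A(S)$ for the probability of $S$ and $\mathbb E_A[f]$ for the expectation of $f$.
- View and output spaces are finite or countable, except in Remark 4.4.

### 2.1 Execution Model

We use the model of [ZSCM23, ZZCS24]. Neighboring relations are reflexive and symmetric, and we drop their subscripts. Two executions $(v,y)$ and $(v',y')$ are neighbors if $v=v'$ and $y\sim y'$. On any space with a neighboring relation, $\mathcal N(S)$ is the set of points with a neighbor in $S$. This agrees with Definition 1.1.

On input $y_0$, the composition $\mathsf M_k\circ\dots\circ\mathsf M_1$ samples $(v_i,y_i)\leftarrow\mathsf{Exec}^{\mathsf M_i}(y_{i-1})$ for $i=1,\dots,k$, with fresh randomness each time. Its view is $(v_1,\dots,v_k)$ and its output is $y_k$. For $k=0$, it has an empty view and outputs its input.

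### 2.2 Closeness with Respect to a Relation

**Definition 2.1.** *Distributions $A,B$ on $\Omega$ are $(\epsilon,\delta)$-close w.r.t. $\sim$ if, for all $S\subseteq\Omega$,*

$$A(S)\le e^\epsilon B(\mathcal N(S))+\delta\qquad\text{and}\qquad B(S)\le e^\epsilon A(\mathcal N(S))+\delta.$$

*When $\sim$ is equality, we simply call them $(\epsilon,\delta)$-close.*

Since the input relation is symmetric, $\mathsf M$ is $(\epsilon,\delta)$-NPDO exactly when $\mathsf{Exec}^{\mathsf M}(x)$ and $\mathsf{Exec}^{\mathsf M}(x')$ are $(\epsilon,\delta)$-close w.r.t. $\sim$ for all $x\sim x'$.

## 3 A Two-Sided Inequality

**Lemma 3.1** (Two-sided inequality). *Let $A,B$ be $(\epsilon,\delta)$-close w.r.t. $\sim$ on $\Omega$, and put $\rho=e^\epsilon$. Suppose $f,g:\Omega\to[0,\infty)$ and $\alpha,\beta\ge0$ satisfy*

$$\rho f(a)+g(b)\ge\alpha\quad\text{and}\quad f(a)+\rho g(b)\ge\beta\qquad\text{for all }a\sim b.\tag{1}$$

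*Then*

$$\mathbb E_A[f]+\mathbb E_B[g]\ge(1-\delta)\,\frac{\alpha+\beta}{1+\rho}.$$

*Proof.* By raising $\alpha$ and $\beta$, we may assume that they are the infima of the two left-hand sides in (1). Each of those sides is at most $\rho$ times the other, so $\alpha\le\rho\beta$ and $\beta\le\rho\alpha$. Hence there are $r,s\ge0$ with

$$\alpha=\rho r+s,\qquad\beta=r+\rho s.$$

Explicitly, take $r=\frac{\rho\alpha-\beta}{\rho^2-1}$ and $s=\frac{\rho\beta-\alpha}{\rho^2-1}$ if $\rho>1$, and $r=s=\alpha/2$ if $\rho=1$.

Let $\tau\in[0,r]$. If $f(a)\le r-\tau$ and $a\sim b$, the first inequality in (1) gives $g(b)\ge s+\rho\tau$. Thus $\mathcal N(\{f\le r-\tau\})\subseteq\{g\ge s+\rho\tau\}$, and closeness gives

$$A(f>r-\tau)+\rho\,B(g\ge s+\rho\tau)\ge1-\delta.$$

Integrate over $\tau\in[0,r]$. The first term becomes $\int_0^rA(f>z)\,dz=\mathbb E_A[\min(f,r)]$. The second becomes at most $\int_s^\infty B(g\ge z)\,dz=\mathbb E_B\big[[g-s]_+\big]$. Therefore

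$$\mathbb E_A[\min(f,r)]+\mathbb E_B\big[[g-s]_+\big]\ge(1-\delta)\,r.$$

The hypotheses are unchanged when $(A,f,\alpha,r)$ and $(B,g,\beta,s)$ are exchanged, so also

$$\mathbb E_B[\min(g,s)]+\mathbb E_A\big[[f-r]_+\big]\ge(1-\delta)\,s.$$

Add the last two inequalities. The left sides sum to $\mathbb E_A[f]+\mathbb E_B[g]$, and $r+s=(\alpha+\beta)/(1+\rho)$. □

## 4 Advanced Composition for $(\epsilon,\delta)$-NPDO

### 4.1 Additional Preliminary

**Fact 4.1** (Hoeffding's inequality [Hoe63]). *Let $Z$ be a sum of $k$ independent random variables with values in $[-\epsilon,\epsilon]$, where $\epsilon>0$. Then $\Pr[Z\ge\mathbb E[Z]+\tau]\le\exp(-\tau^2/(2k\epsilon^2))$ for all $\tau\ge0$.*

### 4.2 Proof of Theorem 1.3

Given $\epsilon_1,\dots,\epsilon_k\ge0$, let $Z=Z_1+\dots+Z_k$, where the $Z_i$ are independent and

$$Z_i=\begin{cases}+\epsilon_i&\text{with probability }e^{\epsilon_i}/(1+e^{\epsilon_i}),\\-\epsilon_i&\text{with probability }1/(1+e^{\epsilon_i}).\end{cases}$$

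**Theorem 4.2** (Optimal composition for NPDO). *Let $k\ge0$, let $\mathsf M_i:\mathcal X_{i-1}\to\mathcal X_i$ be $(\epsilon_i,\delta_i)$-NPDO for $i\in[k]$, and let $\mathsf M=\mathsf M_k\circ\dots\circ\mathsf M_1$. For all $x\sim x'$, all sets $S$ of executions of $\mathsf M$, and all $t\in\mathbb R$,*

$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\notin S]+e^t\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]\ \ge\ \mathbb E\big[\min(1,e^{t-Z})\big]\prod_{i=1}^k(1-\delta_i).\tag{2}$$

*Proof.* We use induction on $k$. For $k=0$, either $x\notin S$ or $x'\in\mathcal N(S)$, so the left side is at least $\min(1,e^t)$, as required.

For $k\ge1$, let $\mathsf M'=\mathsf M_k\circ\dots\circ\mathsf M_2$, and let $h(t)$ be the right side of (2) for $\mathsf M'$:

$$h(t)=\mathbb E\big[\min(1,e^{t-Z_2-\dots-Z_k})\big]\prod_{i=2}^k(1-\delta_i).$$

An execution of $\mathsf M$ is a pair $(v,\omega)$, where $v$ is a view of $\mathsf M_1$ and $\omega$ is an execution of $\mathsf M'$. Write $S_v=\{\omega:(v,\omega)\in S\}$. Neighboring executions have equal views, so $\mathcal N(S)_v=\mathcal N(S_v)$. On executions $(v,y)$ of $\mathsf M_1$, define

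$$f(v,y)=\Pr[\mathsf{Exec}^{\mathsf M'}(y)\notin S_v],\qquad g(v,y)=e^t\Pr[\mathsf{Exec}^{\mathsf M'}(y)\in\mathcal N(S_v)].$$

The left side of (2) equals $\mathbb E_A[f]+\mathbb E_B[g]$, where $A=\mathsf{Exec}^{\mathsf M_1}(x)$ and $B=\mathsf{Exec}^{\mathsf M_1}(x')$ are $(\epsilon_1,\delta_1)$-close w.r.t. $\sim$.

Put $\rho=e^{\epsilon_1}$, and let $a=(v,y)$ and $b=(v,y')$ be neighbors. Apply the induction hypothesis to $\mathsf M'$, the inputs $y\sim y'$, and the set $S_v$, once at $t-\epsilon_1$ and once at $t+\epsilon_1$:

$$f(a)+\rho^{-1}g(b)\ge h(t-\epsilon_1),\qquad f(a)+\rho\,g(b)\ge h(t+\epsilon_1).$$

This is (1) with $\alpha=\rho\,h(t-\epsilon_1)$ and $\beta=h(t+\epsilon_1)$. By Lemma 3.1,

$$\mathbb E_A[f]+\mathbb E_B[g]\ge(1-\delta_1)\,\frac{\rho\,h(t-\epsilon_1)+h(t+\epsilon_1)}{1+\rho}=(1-\delta_1)\,\mathbb E[h(t-Z_1)],$$

which is the right side of (2). □

*Proof of Theorem 1.3.* Take $(\epsilon_i,\delta_i)=(\epsilon,\delta)$ for all $i$. The right side of (2) is at least

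$$(1-\delta)^k\Pr[Z\le t]\ge1-k\delta-\Pr[Z>t].$$

Rearranging (2), we see that $\mathsf M$ is $(t,\,k\delta+\Pr[Z>t])$-NPDO for every $t\ge0$.

Since $Z\le k\epsilon$, the choice $t=k\epsilon$ shows that $\mathsf M$ is $(k\epsilon,k\delta)$-NPDO. This also settles the case $\epsilon=0$. For $\epsilon>0$, we have $\mathbb E[Z]=k\epsilon\tanh(\epsilon/2)\le k\epsilon^2/2$. Fact 4.1 with $\tau=\epsilon\sqrt{2k\ln(1/\delta')}$ then gives $\Pr[Z>\epsilon']\le\delta'$, and we take $t=\epsilon'$. □

This completes the proof of Theorem 1.3, and hence of Theorem 1.2. Nothing below is needed for either.

**Remark 4.3** (Optimality). The randomized response example of [KOV15] attains equality in (2). Let every $\mathcal X_i$ be $\{0,1\}$, with $0\sim1$, and let $\mathsf M_i$ output its input bit $b$. With probability $\delta_i$, its view is $(\mathsf{reveal},b)$. Otherwise its view is $b$ or $1-b$, with odds $e^{\epsilon_i}:1$. The view is $(\epsilon_i,\delta_i)$-DP and all outputs are neighbors, so $\mathsf M_i$ is $(\epsilon_i,\delta_i)$-NPDO.

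Let $P,Q$ be the view distributions of the composition on inputs $0,1$. For $S=\mathcal N(S)=\{v:P(v)>e^tQ(v)\}\times\{0,1\}$, the left side of (2) is $\sum_v\min(P(v),e^tQ(v))$. Views containing a reveal contribute zero. The other views have total $P$-mass $\prod_i(1-\delta_i)$. Under $P$ conditioned on them, $\ln(P(v)/Q(v))$ is distributed as $Z$. So the sum equals the right side of (2).

**Remark 4.4** (Arbitrary measurable spaces). Suppose each $\mathsf{Exec}^{\mathsf M_i}$ is a Markov kernel between measurable spaces. Since $\mathcal N(S)$ need not be measurable, we follow [Sat16] and read Definitions 1.1 and 2.1 and inequality (2) with $S$ measurable and $\mathcal N(S)$ replaced by an arbitrary measurable $T\supseteq\mathcal N(S)$.

The proof of Lemma 3.1 is unchanged for measurable $f,g$, because it uses only their level sets. In the proof of Theorem 4.2, define $g$ using the section $T_v\supseteq\mathcal N(S_v)$. Then $f$ and $g$ are measurable by Fubini's theorem for kernels, and the rest is unchanged. Thus Theorems 4.2 and 1.3 hold with no topological assumption on the spaces and no measurability assumption on the relations.

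## 5 Equivalence of NPDO and Symmetric NPDO

Let $\Omega$ be finite and let $E=\{(a,b)\in\Omega^2:a\sim b\}$. For a measure $\mu$ on $E$, write $\mu_1,\mu_2$ for its two marginals. A *refinement pair* for distributions $A,B$ on $\Omega$ is a pair of distributions $W,U$ on $E$ with $W_1=A$ and $U_2=B$.

An algorithm is *$(\epsilon,\delta)$-symmetric NPDO* [ZZCS24] if its execution distributions on any two neighboring inputs have an $(\epsilon,\delta)$-close refinement pair. The equivalence with NPDO for finite spaces [ZZCS24, Theorem 3.4] is therefore the following statement.

**Theorem 5.1.** *Distributions $A,B$ on a finite set $\Omega$ are $(\epsilon,\delta)$-close w.r.t. $\sim$ if and only if they have an $(\epsilon,\delta)$-close refinement pair.*

*Proof.* Put $\rho=e^\epsilon$. Given such a pair and $S\subseteq\Omega$, let $T=E\cap(S\times\Omega)$. Then

$$A(S)=W(T)\le\rho\,U(T)+\delta\le\rho\,B(\mathcal N(S))+\delta.$$

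The other inequality of Definition 2.1 follows in the same way.

Conversely, suppose $A,B$ are close w.r.t. $\sim$, and put $c=(1-\delta)/(1+\rho)$. Let $K$ be the set of $(p,q)\in\mathbb R^\Omega\times\mathbb R^\Omega$ for which there are distributions $\mu,\nu$ on $E$ with

$$p\ge c\,(\rho\mu+\nu)_1\quad\text{and}\quad q\ge c\,(\mu+\rho\nu)_2\quad\text{coordinatewise}.$$

(These mixtures are modeled on the randomized response decomposition of [KOV15].) The set $K$ is the sum of a compact convex set and the nonnegative orthant, so it is closed and convex.

Suppose $(A,B)\notin K$. A separating hyperplane gives $f,g\in\mathbb R^\Omega$ with

$$\mathbb E_A[f]+\mathbb E_B[g]<\inf_{(p,q)\in K}\big(\langle f,p\rangle+\langle g,q\rangle\big).$$

We must have $f,g\ge0$, since otherwise the infimum is $-\infty$. Minimizing over $\mu$ and $\nu$ separately shows that the infimum equals

$$c\,\Big(\min_{a\sim b}\big(\rho f(a)+g(b)\big)+\min_{a\sim b}\big(f(a)+\rho g(b)\big)\Big).$$

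This contradicts Lemma 3.1.

Hence $(A,B)\in K$. With the corresponding $\mu,\nu$, set $W'=c(\rho\mu+\nu)$ and $U'=c(\mu+\rho\nu)$. Each has mass $1-\delta$, and each is pointwise at most $\rho$ times the other. Moreover, $W'_1\le A$ and $U'_2\le B$.

Obtain $W$ from $W'$ by adding mass $A(a)-W'_1(a)$ at each $(a,a)$. Obtain $U$ from $U'$ by adding mass $B(b)-U'_2(b)$ at each $(b,b)$. Then $W,U$ is a refinement pair, and for all $T\subseteq E$,

$$W(T)\le W'(T)+\delta\le\rho\,U'(T)+\delta\le\rho\,U(T)+\delta.$$

The same holds with $W$ and $U$ exchanged. □
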